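\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\vol}{\operatorname{vol}}

\title{A Maximum Principle approach to PageRank Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fercoq, Akian, Bouhtou and Gaubert showed that the discrete and continuous
PageRank optimization problems with local constraints can be solved in
polynomial time, the damping factor being part of the input. We give a short
elementary proof. The dynamic programming inequalities of a randomized
strategy define a simplex. If the inequality of some action fails at its
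barycenter, a maximum principle shows that mixing this action into the
strategy shrinks the simplex. This yields an exact polynomial time algorithm
which only needs to maximize linear forms over the actions of one page at a
time. In the discrete problem, that amounts to sorting, and the proof uses
nothing beyond linear algebra. We also recover the polynomial time
solvability of well-described multichain Markov decision processes.
\end{abstract}

\section{Introduction}

The PageRank of Brin and Page~\cite{BP} scores a web page by the long run
fraction of time that a random surfer spends on it. The surfer follows a
hyperlink with probability $\alpha$, and otherwise jumps to a random page. A
webmaster acts on this Markov chain through her outlinks, and she has in
general exponentially many ways to choose them.

Avrachenkov and Litvak~\cite{AL} studied the best choice for one page, and de
Kerchove, Ninove and Van Dooren~\cite{KNV} for a web site. In~\cite{CJB},
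Cs\'aji, Jungers and Blondel maximized the PageRank of one page in polynomial
time, by reduction to linear programming. In~\cite{FABG}, Fercoq, Akian,
Bouhtou and Gaubert obtained polynomial time solvability for arbitrary
rewards per click, both when links are switched on and off and when the
transition probabilities of each page range over a polytope. This is their
first main result, Theorem~4 of~\cite{FABG}. Their proof determines the
facets of the polytope of uniform transition measures, reduces the problem to
ergodic control, and passes to the linear program of a multichain Markov
decision process. This program, which has exponentially many constraints, is
solved by two nested applications of the ellipsoid method~\cite{GLS}, and a
strategy is then extracted from a dual solution.

The difficulty is that $1-\alpha$ may be exponentially small. The usual
bounds for value and policy iteration are polynomial in $1/(1-\alpha)$; see
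Zhong and Ye~\cite{ZY} for recent results with polyhedral data. Suilen and
P\'erez~\cite[Th.~13]{SP} solved discounted problems with an arbitrary
discount factor by invoking the recent polynomial time algorithm for fixed
points of sup-norm contractions, due to OpenAI (see~\cite{Fe}). Thus, the
routes known to us all leave the main work to a general algorithm, either for
linear programs or for contractions.

In the present paper, we prove the theorem directly
(Theorem~\ref{thm:main}). We attach a simplex to every strategy whose utility
is below a given level (Proposition~\ref{prop:simplex}), and we shrink it by
changing the strategy at a single page (Proposition~\ref{prop:shrink}). A
small simplex forces the utility to be close to the level, and bisection on
the level concludes. We need no description of facets, no duality, no
existence theorem from ergodic control, and no external algorithm to handle
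the interaction between pages. We quote~\cite{GLS} in the proof only to
maximize a linear form over the polytope of one page when the input gives
that polytope by a separation oracle. No proof can avoid this task
(Remark~\ref{rem:needed}).

The volume computation is that of the simplices method of Yamnitsky and
Levin~\cite{YL}, which is the closest earlier idea. Bartels~\cite{Ba} showed
that this method needs a rounding procedure to run in polynomial time. What
we add, and have not seen elsewhere, is inequality~\eqref{eq:deep}: the facet
to be moved is always that of the page at which the violated inequality
arises. Hence every simplex that we meet is the simplex of a strategy. This
gives the bounds on the volume at once, and the size of the numbers is
controlled just by taking the mixing weight to be a power of two. Mixing a
strategy with a greedy one also appears, with a different analysis, in the
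conservative policy iteration of Kakade and Langford~\cite{KL}.

Section~\ref{sec:problems} recalls the problems. Section~\ref{sec:simplex}
studies the simplex of a strategy. The main theorem is proved in
Section~\ref{sec:solve}. In Section~\ref{sec:multi}, we deduce the multichain
result, Theorem~3 of~\cite{FABG}.

\section{PageRank optimization problems}\label{sec:problems}

\subsection{The discrete and continuous problems}

Let $[n]=\{1,\dots,n\}$ be the set of pages, with $n\geq2$. We write
$\Sigma_n$ for the set of stochastic row vectors and $e$ for the column
vector of ones. The data include a damping factor $\alpha\in[0,1)$, a
teleportation vector $z\in\Sigma_n$ with positive entries, and rewards
$r_{i,j}$, all rational and written in binary. These are the assumptions
of~\cite{FABG}. For a stochastic matrix $S$, the positive matrix
$P=\alpha S+(1-\alpha)ez$ has a unique invariant measure $\pi\in\Sigma_n$,
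the \emph{PageRank}. We wish to maximize the utility
\[
U(P)=\sum_{i,j\in[n]}\pi_iP_{i,j}r_{i,j}
\]
under \emph{local} constraints, meaning that the rows of $P$ are chosen
independently.

In the \emph{discrete problem}, page $i$ comes with disjoint sets
$\mathcal O_i,\mathcal F_i\subseteq[n]$ of obligatory and facultative links,
and we choose $J_i\subseteq\mathcal F_i$. The row $S_{i,\cdot}$ is uniform on
$\mathcal O_i\cup J_i$. If this set is empty, the row is a given rational
vector $Z\in\Sigma_n$.

In the \emph{continuous problem}, we choose $P_{i,\cdot}$ in a nonempty
polytope $\mathcal P_i\subseteq\alpha\Sigma_n+(1-\alpha)z$. This polytope is
\emph{well-described}: it can be defined by rational inequalities each of
encoding length at most $\phi$, and it contributes $n+\phi$ to the input
length. As in~\cite{FABG}, it is accessed by a polynomial time strong
separation oracle. An explicit list of inequalities is a special case.

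\subsection{Markov decision processes with a greedy oracle}

We shall treat both problems in the following setting.

\begin{defn}
Let $M\geq2$ be an integer. A \emph{process of height $M$} consists, for each
state $i\in[n]$, of a finite nonempty set $A_i$ of \emph{actions}
$a=(p,c)\in\Sigma_n\times[-M,M]$, such that the $n+1$ entries of each action
have a common denominator at most $M$. Here $p$ is the law of the next state
and $c$ is the reward. The process is \emph{positive} if all the entries of
all the vectors $p$ are positive. A \emph{greedy oracle} returns, given $i$
and a rational column vector $w$, an action of $A_i$ maximizing $c+pw$.
\end{defn}

A \emph{strategy} selects in each state $i$ an element
$a_i=(P_{i,\cdot},c_i)$ of the convex hull $\co(A_i)$. It is \emph{pure} if
$a_i\in A_i$ for all $i$. We denote a strategy by its matrix $P$, the rewards
being understood. Until Section~\ref{sec:multi}, the process is positive.
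Then $P_{i,j}\geq1/M$, so the invariant measure $\pi=\pi P$ satisfies
$\pi_j\geq1/M$ for all $j$. The utility is $U(P)=\sum_i\pi_ic_i$.

\section{The simplex of a strategy}\label{sec:simplex}

Fix a level $\lambda\in[-M,M]$ and a tolerance $\delta\in(0,1]$. Let
$E=\{w\in\R^n\mid w_n=0\}$, identified with $\R^{n-1}$. The \emph{slack} of
$a=(p,c)\in\co(A_i)$ is the affine function
\[
s_a(w)=\lambda+w_i-c-pw,\qquad w\in E .
\]
Actions of different states are regarded as distinct. Note that a greedy
action at $w$ minimizes the slack at $w$ over $\co(A_i)$. Given a strategy
$P$, we write $s_i$ for $s_{a_i}$. Since $\pi P=\pi$, we have the standard
identity
\begin{equation}\label{eq:id}
\sum_{i\in[n]}\pi_is_i(w)=\lambda-U(P),\qquad\forall w\in E .
\end{equation}
We call $w$ a \emph{certificate} for $\lambda$ if every action of every state
has a nonnegative slack at $w$. By~\eqref{eq:id}, a certificate shows that
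$U(P)\leq\lambda$ for all strategies $P$. We shall look for one in the set
\[
\Delta(P)=\{w\in E\mid s_i(w)\geq0,\ \forall i\in[n]\}.
\]

\begin{prop}\label{prop:simplex}
Assume that $U(P)\leq\lambda-\delta$. Then:
\begin{enumerate}
\item[(i)] $\Delta(P)$ is a simplex, whose vertices $x^1,\dots,x^n$ satisfy
$s_i(x^i)\geq\delta$ and $s_i(x^j)=0$ for $j\neq i$;
\item[(ii)] for all $i,j\in[n]$ and $a\in A_i$,
\begin{equation}\label{eq:deep}
s_a(x^j)\leq s_a(x^i);
\end{equation}
\item[(iii)] $\delta^{n-1}\leq\vol\Delta(P)\leq(4M^2)^{n-1}$, and all slacks
are at most $4M^2$ on $\Delta(P)$.
\end{enumerate}
\end{prop}

\begin{proof}
We use the following maximum principle: \emph{if $u\in\R^n$ satisfies
$u_k\leq(Pu)_k$ for all $k\neq i$, then $u_i=\max_k u_k$.} Indeed, if the
maximum were $u_k>u_i$, then $P_{k,i}>0$ would give $(Pu)_k<u_k$.

(i) By the maximum principle, $u=Pu$ only when $u$ is constant. So the affine
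map $w\mapsto(s_i(w))_{i\in[n]}$ is injective on $E$. By~\eqref{eq:id} and
equality of dimensions, it is a bijection from $E$ to the hyperplane
$\{y\in\R^n\mid\pi y=\lambda-U(P)\}$. The nonnegative part of this hyperplane
is a simplex, whose $i$th vertex lies on the $i$th axis at height
$(\lambda-U(P))/\pi_i\geq\delta$.

(ii) Let $u=x^i-x^j$. For $k\neq i$, we have
$u_k-(Pu)_k=s_k(x^i)-s_k(x^j)=-s_k(x^j)\leq0$. Hence $u_i=\max_ku_k$, and
$s_a(x^i)-s_a(x^j)=u_i-pu\geq0$ for $a=(p,c)\in A_i$.

(iii) The bijection in (i) gives $h\in E$ with $s_i(h)=\lambda-U(P)$ for all
$i$. If $u\in E$ has entries in $[0,\delta]$, then
$s_i(h+u)\geq\delta+u_i-(Pu)_i\geq0$. So $\Delta(P)$ contains a cube of side
$\delta$. Next, let $w\in\Delta(P)$ and let $w_k$ be its least entry. The
inequality $s_k(w)\geq0$ gives
$\sum_jP_{k,j}(w_j-w_k)\leq\lambda-c_k\leq2M$, so that any two entries of $w$
differ by at most $2M^2$. It follows that $|w_j|\leq2M^2$ for all $j$, and
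that every slack at $w$ is at most $2M+2M^2$.
\end{proof}

We now show that an action with a negative slack at the barycenter can be
used to shrink the simplex.

\begin{prop}\label{prop:shrink}
Assume that $U(P)\leq\lambda-\delta$, and let $w=\frac1n\sum_jx^j$. Let
$a\in A_i$ satisfy $s_a(w)<0<s_a(x^i)$, and let $t$ be such that
\begin{equation}\label{eq:step}
\frac1{2n^2}<\tau:=t\,\frac{s_a(x^i)}{s_i(x^i)}\leq\frac1{n^2}.
\end{equation}
If $P'$ is obtained from $P$ by replacing $a_i$ by $(a_i+ta)/(1+t)$, then
\[
\vol\Delta(P')\leq\exp\Big(-\frac1{4n^2}\Big)\vol\Delta(P).
\]
\end{prop}

\begin{proof}
The functions $\xi_j=s_j/s_j(x^j)$ are the barycentric coordinates of
$\Delta(P)$. We take $(\xi_j)_{j\neq i}$ as affine coordinates on $E$. Then
\[
\frac{s_i}{s_i(x^i)}=1-\sum_{j\neq i}\xi_j,\qquad
\frac{s_a}{s_a(x^i)}=1-\sum_{j\neq i}d_j\xi_j,\qquad
\text{where } d_j=1-\frac{s_a(x^j)}{s_a(x^i)} .
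\]
We have $d_j\geq0$ by~\eqref{eq:deep}, and $\sum_{j\neq i}d_j>n$ because
$s_a(w)<0$. Passing from $P$ to $P'$ replaces the inequality $s_i\geq0$ by
$s_i+ts_a\geq0$, so
\[
\Delta(P)=\Big\{\xi\geq0\;\Big|\;\sum_{j\neq i}\xi_j\leq1\Big\},\qquad
\Delta(P')=\Big\{\xi\geq0\;\Big|\;
\sum_{j\neq i}\frac{1+\tau d_j}{1+\tau}\,\xi_j\leq1\Big\}.
\]
Therefore
\[
\frac{\vol\Delta(P')}{\vol\Delta(P)}
=\prod_{j\neq i}\frac{1+\tau}{1+\tau d_j}
\leq\frac{(1+\tau)^{n-1}}{1+n\tau}.
\]
As $y-y^2/2\leq\log(1+y)\leq y$ for $y\geq0$, the logarithm of the last
expression is at most $-\tau+n^2\tau^2/2\leq-\tau/2\leq-1/(4n^2)$.
\end{proof}

\section{Solving the problem with local constraints}\label{sec:solve}

\subsection{Comparing the optimal utility with a given level}

Algorithm~\ref{alg:test} repeats the step of Proposition~\ref{prop:shrink}.

\begin{algorithm}[ht]
\caption{Test of the level $\lambda$ with tolerance $\delta$}\label{alg:test}
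\begin{algorithmic}[1]
\STATE Let $P$ be any pure strategy, for instance the greedy one at $0$.
\WHILE{$U(P)\leq\lambda-\delta$}
\STATE Compute the vertices $x^j$ of $\Delta(P)$, their barycenter $w$, and a
greedy action at $w$ in each state.
\STATE If all these actions have a nonnegative slack at $w$, return $w$.
\STATE Otherwise, let $a\in A_i$ be one of them with $s_a(w)<0$.
\STATE If $s_a(x^i)<\delta$, set $a_i\leftarrow a$ and return $P$.
\STATE Otherwise, take $t=2^k$, $k\in\mathbb Z$, satisfying~\eqref{eq:step},
and set $a_i\leftarrow(a_i+ta)/(1+t)$.
\ENDWHILE
\STATE Return $P$.
\end{algorithmic}
\end{algorithm}

\begin{prop}\label{prop:test}
Algorithm~\ref{alg:test} returns either a certificate for $\lambda$, or a
strategy of utility greater than $\lambda-\delta$. For rational $\lambda$ and
$\delta$, it runs in time polynomial in $n$, $\log M$ and their encoding
lengths, an oracle call counting as one step.
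\end{prop}

\begin{proof}
Line~4 returns a certificate, since greedy actions minimize the slack. For
the strategy returned in Line~6, the $i$th slack at $x^i$ is less than
$\delta$ and the others vanish, so its utility exceeds $\lambda-\delta$
by~\eqref{eq:id}. Line~9 is clear. By
Propositions~\ref{prop:simplex}(iii) and~\ref{prop:shrink}, the loop is
entered at most $1+4n^3\log(4M^2/\delta)$ times.

It remains to bound the size of the numbers. In Line~7, both $s_a(x^i)$ and
$s_i(x^i)$ lie in $[\delta,4M^2]$, so $2^{|k|}\leq8n^2M^2/\delta$. The update
multiplies a common denominator of the entries of the strategy by at most
$M(1+2^{|k|})$, and these entries stay in $[-M,M]$. So the encoding length of
the strategy remains polynomial. The other quantities are computed afresh
from the strategy at each iteration, $\pi$ and the $x^j$ by Gaussian
elimination.
\end{proof}

\subsection{Polynomial time solvability}

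\begin{thm}\label{thm:positive}
Given $n$, $M$ and a greedy oracle for a positive process of height $M$, one
can compute, in time polynomial in $n$ and $\log M$, a pure strategy which
maximizes $U$ over all strategies.
\end{thm}

\begin{proof}
Let $1/\delta$ be a positive integer. At level $M$, the vector $0$ is a
certificate, and every strategy has a utility greater than $-M-\delta$. So
bisection over the multiples of $\delta$ in $[-M,M]$, with
$O(\log(M/\delta))$ calls to Algorithm~\ref{alg:test}, ends with two
consecutive levels $\lambda-\delta$ and $\lambda$, a strategy $Q$ with
$U(Q)>\lambda-2\delta$, and a certificate $w$ for $\lambda$.

At level $\lambda$, the slacks of $Q$ at $w$ are nonnegative. The invariant
measure of $Q$ has entries at least $1/M$, so by~\eqref{eq:id} each of these
slacks is less than $2M\delta$. Let $G$ be a pure strategy which is greedy at
$w$. Its slacks at $w$ are no larger, and~\eqref{eq:id} gives
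\begin{equation}\label{eq:near}
U(P)\leq\lambda<U(G)+2M\delta\qquad\text{for every strategy }P.
\end{equation}
Since $\delta$ can be arbitrarily small and there are finitely many pure
strategies, some pure strategy is optimal.

For a pure strategy $P$, consider the square system
$\psi+h_i-(Ph)_i=c_i$, $i\in[n]$, in the unknown $(\psi,h)\in\R\times E$.
Multiplying by $\pi$ gives $\psi=U(P)$, and $I-P$ is injective on $E$, so the
system is nonsingular. After clearing the denominator of each equation, it
has integer data, and the rows of its matrix have $\ell_1$-norm at most $3M$.
By Cramer's rule, $U(P)$ has a denominator at most $D=(3M)^n$. Distinct
utilities of pure strategies thus differ by at least $D^{-2}$. With
$\delta=1/(2MD^2)$, inequality~\eqref{eq:near} shows that $G$ is optimal.
\end{proof}

The result of Fercoq, Akian, Bouhtou and Gaubert follows.

\begin{thm}[{\cite[Th.~4]{FABG}}]\label{thm:main}
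For rational rewards, teleportation vectors and damping factor, and under
local constraints, an optimal solution and the optimal value can be computed
in polynomial time, both for the discrete PageRank optimization problem and
for the continuous problem with well-described action sets.
\end{thm}

\begin{proof}
To a row $p$ available at page $i$, associate the action $(p,c)$ with
$c=\sum_jp_jr_{i,j}$. The two definitions of $U$ then agree, $p$ is positive,
and $c+pw=\sum_jp_j(r_{i,j}+w_j)$. By Theorem~\ref{thm:positive}, it suffices
to give a height of polynomial encoding length and a polynomial time greedy
oracle. Let $K$ be the product of the denominators of $\alpha$ and of the
entries of $z$, $Z$ and $r$, and let $R=1+\lceil\max_{i,j}|r_{i,j}|\rceil$.

In the discrete problem, take the actions given by the subsets
$J_i\subseteq\mathcal F_i$. Then $M=nKR$ is a height. Among the subsets of
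cardinality $k$, a best one consists of $k$ links with the largest values of
$r_{i,j}+w_j$. So the oracle sorts these values, as in Algorithm~1
of~\cite{FABG}, and compares the $|\mathcal F_i|+1$ candidates obtained for
$k=0,\dots,|\mathcal F_i|$. The candidate $k=0$ covers the case of a page
without outlinks.

In the continuous problem, take the actions given by the vertices of
$\mathcal P_i$, so that the strategies are exactly the admissible matrices.
The vertices of a well-described polytope have encoding length at most
$4n^2\phi$ \cite[Lemma~6.2.4]{GLS}, so $M=2^{4n^2\phi}KR$ is a height. A
vertex maximizing a given rational linear form can be found in polynomial
time from the separation oracle \cite[Th.~6.4.9 and Lemma~6.5.1]{GLS}. This
is the greedy oracle.
\end{proof}

\begin{remark}\label{rem:needed}
The last citation only converts the description of a single page into a
greedy oracle, and the statement itself requires such a conversion. Indeed,
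if all the $\mathcal P_i$ equal one polytope and $r_{i,j}=b_j$, the optimal
rows are the maximizers of $p\mapsto pb$ on this polytope. For concrete
constraints, the oracle is often immediate. The skeleton constraints
of~\cite{FABG}, for instance, are lower bounds on the $P_{i,j}$, and one puts
all the remaining mass on a page $j$ maximizing $r_{i,j}+w_j$.
\end{remark}

\begin{remark}
A reader who grants the ellipsoid method throughout, as in~\cite{FABG}, can
obtain Theorem~\ref{thm:positive} from~\eqref{eq:id} in a few lines, still
without facets or dual solutions. Minimize $\lambda$ over the pairs
$(\lambda,w)\in\R\times\R^n$ at which all slacks are nonnegative. This
classical linear program is feasible, it is bounded by~\eqref{eq:id}, and the
greedy oracle separates it. Suppose that at an optimum all the slacks of some
state $i$ are positive. By positivity of the process, decreasing $w_i$
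slightly makes all the slacks of all states positive, so $\lambda$ can be
decreased, a contradiction. Hence the greedy strategy has zero slacks, and it
is optimal by~\eqref{eq:id}.
\end{remark}

\section{Extension to multichain Markov decision processes}\label{sec:multi}

In~\cite{FABG}, the PageRank theorem is derived from a result on multichain
processes. We now obtain that result in turn, by adding a small teleportation
probability. The reduction is standard: it goes back to Blackwell~\cite{Bl},
and quantitative versions appear in~\cite{AM}.

We drop the positivity assumption. The ergodic control problem asks to
maximize, from each initial state, the lower limit of the expected mean
reward per step, over all randomized and history dependent controls. We use
two classical facts. First, the vector $g(S)$ of mean rewards of a pure
strategy with matrix $S$ and reward vector $c$ equals
$\lim_{\eta\to0^+}\eta(I-(1-\eta)S)^{-1}c$, and it is the only $g$ such that
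$g=Sg$ and $g+h-Sh=c$ for some $h$ \cite[Sec.~8.2]{Pu}. Second, some pure
strategy $S^*$ is optimal from all initial states \cite[Th.~9.1.8]{Pu}.

\begin{thm}\label{thm:multi}
Given $n$, $M$ and a greedy oracle for a process of height $M$, the value
vector of the ergodic control problem and a pure strategy optimal from all
initial states can be computed in time polynomial in $n$ and $\log M$.
\end{thm}

\begin{proof}
For $0<\eta<1$, replace each action $(p,c)$ by $((1-\eta)p+\eta e^T/n,\,c)$.
The new process is positive, and calling the given oracle at $(1-\eta)w$
provides its greedy oracle. The utility of a pure strategy $S$ becomes
\[
U_\eta(S)=\frac\eta n\,e^T(I-(1-\eta)S)^{-1}c
=\frac\eta n\,\frac{f_S(\eta)}{q_S(\eta)} .
\]
Here $f_S$ and $q_S$ are the integer polynomials given by Cramer's rule after
clearing the denominator of each row, and $q_S$ has no zero in $(0,1)$.
Expanding the determinants shows that the coefficients of each have
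$\ell_1$-norm at most $H=n(4M^2)^n$.

Let $\eta_0=1/(4H^2)$. For two pure strategies $S$ and $S'$, the integer
polynomial $f_Sq_{S'}-f_{S'}q_S$ has norm at most $2H^2$. Unless it is zero,
its lowest order term dominates the sum of the others on $(0,\eta_0]$. So
$U_\eta(S)-U_\eta(S')$ has a constant sign on this interval.

Apply Theorem~\ref{thm:positive} for $\eta=\eta_0$, with height $4nMH^2$. The
resulting strategy $S$ maximizes $U_\eta$ among pure strategies for all
$\eta\in(0,\eta_0]$. In the limit, $e^Tg(S)\geq e^Tg(S^*)$. Since
$g(S)\leq g(S^*)$ entrywise, these vectors are equal. Finally, $g(S)$ is
found by solving the linear system above.
\end{proof}

In a well-described Markov decision process \cite[Def.~3]{FABG}, the convex
hull of each action set is a well-described polytope with a separation
oracle, and rewards and transitions are rational linear functions of the
action. Take for $A_i$ the images of its vertices, of which the other actions
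are randomizations. A height and a greedy oracle are obtained as in the proof
of Theorem~\ref{thm:main}. So Theorem~\ref{thm:multi} contains Theorem~3
of~\cite{FABG}.

\section*{Conclusion}

We have derived the polynomial time solvability of PageRank optimization with
local constraints from a maximum principle and the volume of a simplex. The
algorithm of Theorem~\ref{thm:positive} makes $O(n^5\log^2M)$ updates in all,
each at a single page. We have not tried to optimize this bound. Its purpose
is to explain why the problem stays polynomial when $\alpha$ approaches $1$.
For the usual value $\alpha=0.85$, the value iteration scheme of~\cite{FABG}
remains the natural choice.

\end{document}
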